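# A short proof of the worst-case bound for inexact alternating minimization with quadratic coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

In practice, the subproblems of alternating minimization are solved only approximately. For convex objectives with quadratic coupling and quadratic growth, Häusner, Rudzusika, Sjölund and Öktem bound the resulting optimality gap by a geometrically decaying term plus a discounted sum of the subproblem errors. Their proof analyzes the exact subproblem minimizers and then transfers the estimates to the computed iterates. We give a proof that needs no such transfer. Taken together, the two updates approximately minimize one separable function. Evaluating this function at one convex combination and applying Young's inequality once gives the one-step estimate with the original constants. The argument uses no subgradients and does not require the subproblems to have minimizers. We also derive the accompanying PAC-Bayes bound without a parameter grid.

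## 1 Introduction

We study the minimization of

$$
F(x,z)=f(x)+\tfrac12\|Ax+Bz\|^2+g(z),\qquad (x,z)\in\mathcal X\times\mathcal Z. \tag{1}
$$

Throughout, $\mathcal X$ and $\mathcal Z$ are real vector spaces, $f$ and $g$ are convex with values in $\mathbb R\cup\{+\infty\}$, and $A$ and $B$ are linear maps into the same real inner product space. We suppose that $F$ attains a finite minimum $F^*$ and write $Z^*$ for the set where it does so.

Alternating minimization updates $x$ with $z$ frozen, and then $z$ with $x$ frozen. Häusner et al. [2026] let neural networks perform these updates. Their main result (their Theorem 1) describes how the errors of arbitrary approximate updates accumulate, and both their training objective and their generalization bound rest on it. They work in Hilbert spaces with bounded operators and lower semi-continuous functions, which is a special case of the setting above.

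The difficulty of that theorem lies in an inequality for a single iteration. We show that this inequality follows directly from the definition of convexity. The paper contains the following:

- We prove the one-step inequality (Lemma 1) by one identity and a chain of three inequalities. The worst-case bound (Theorem 1) follows with the same rate, error coefficient and parameter range.
- The proof involves no topology and no exact subproblem solutions, so it also covers subproblems whose infimum is not attained (Remark 2).
- We derive the generalization bound (Theorem 2) from a standard Gaussian integral, which takes the place of a grid and a union bound.

The results are stated in Sections 3 and 4. The complete proof of the main theorem is in Appendix B and uses only the two elementary facts (8) and (9) about inner products.

## 2 Related work

### 2.1 Alternating minimization

**Exact updates.** Csiszár and Tusnády [1984] base the convergence of alternating minimization on a one-step inequality, the five-point property. For objectives of the form (1), the error-free version of Lemma 1 goes back to Chambolle and Pock [2015]. Léger and Aubin-Frankowski [2023] study the five-point property through McCann's cross-difference from optimal transport. Our identity (11) computes this cross-difference for (1). Both [2019] obtains linear rates for exact updates under quadratic growth by testing a subproblem on the segment from the iterate to a solution. We use this classical choice of test point as well.

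**Inexact updates.** Lemma 1 and Theorem 1 are due to Häusner et al. [2026], and theirs is the only earlier proof that we know. Our contribution is the proof of the lemma. The short Lyapunov argument leading from the lemma to the theorem is theirs, and we include it in full.

### 2.2 Inexact and learned optimization

**Approximate minimizers.** Schmidt et al. [2011] analyze proximal gradient methods whose subproblem errors are measured in function value. It is also known in the literature on inexact proximal methods that a strongly convex function grows quadratically around an approximate minimizer, with a smaller modulus and an additive error; see, for example, Guigues et al. [2024, Lemma A.1]. We prove and use an instance of this principle for a function that represents both block updates at once.

**Generalization.** PAC-Bayes bounds originate with McAllester [1999]. Deriving them from the exponential moment of a squared sub-Gaussian variable [Wainwright, 2019, Theorem 2.6] is an established technique [Hellström and Durisi, 2020], which Zitouni et al. [2025] also use as an alternative to a grid. Appendix C applies this technique.

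## 3 Inexact scheme

Let $(\tilde x^k,\tilde z^k)$, $k=0,\dots,K$, be any points with finite values $\tilde F^k:=F(\tilde x^k,\tilde z^k)$. We regard them as the iterates of an inexact alternating scheme with errors

$$
\xi^{k+1}:=F(\tilde x^{k+1},\tilde z^k)-\inf_x F(x,\tilde z^k),\qquad
\zeta^{k+1}:=\tilde F^{k+1}-\inf_z F(\tilde x^{k+1},z), \tag{2}
$$

and we set $\Delta^{k+1}:=\xi^{k+1}+\zeta^{k+1}$. The errors are finite because $F\ge F^*$. When the infima are attained, they are the errors used by Häusner et al. [2026].

**Lemma 1.** *For all $\alpha>0$, $0\le k<K$ and $(x,z)\in\mathcal X\times\mathcal Z$,*

$$
\tilde F^{k+1}+\frac{1}{2(1+\alpha)}\|B(z-\tilde z^{k+1})\|^2
\le F(x,z)+\frac{1+\alpha}{2}\|B(z-\tilde z^k)\|^2+\frac{1+\alpha}{\alpha}\Delta^{k+1}. \tag{3}
$$

The idea is to add the two subproblem objectives. The new iterate minimizes their sum up to $\Delta^{k+1}$, and the sum differs from $F$ only by a constant and one inner product. We evaluate the sum at the point that lies a fraction $\alpha/(1+\alpha)$ of the way from the new iterate to $(x,z)$. This choice determines all three coefficients in (3).

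A growth condition along the iterates turns (3) into a contraction. Define

$$
d_k:=\tfrac12\inf_{(x',z')\in Z^*}\|B(z'-\tilde z^k)\|^2,\qquad
\Phi_k:=\tilde F^k-F^*+\frac{d_k}{1+\alpha}. \tag{4}
$$

**Assumption 1 (Quadratic growth).** There is $\mu>0$ such that $\mu d_k\le\tilde F^k-F^*$ for every $k$.

**Theorem 1 (Worst-case bound; Häusner et al., 2026).** *Suppose that Assumption 1 holds, and let*

$$
0<\alpha<\frac{\mu-2+\sqrt{\mu^2+4}}{2},\qquad
\rho:=\frac{(1+\alpha)^2}{1+\mu(1+\alpha)}. \tag{5}
$$

*Then $\rho<1$, and for every $K\ge1$,*

$$
\tilde F^K-F^*\le\rho^K\Phi_0+\frac{1+\alpha}{\alpha}\sum_{k=1}^K\rho^{K-k}\Delta^k. \tag{6}
$$

*Remark 1.* Equality can occur in (3) for every $\alpha>0$. Take $F(x,z)=\frac12(x-z)^2$ on $\mathbb R^2$, the comparison point $(0,0)$, and

$$
\tilde z^k=1,\qquad \tilde x^{k+1}=1+\alpha,\qquad \tilde z^{k+1}=(1+\alpha)^2.
$$

Then $\xi^{k+1}=\alpha^2/2$ and $\zeta^{k+1}=\tilde F^{k+1}=\alpha^2(1+\alpha)^2/2$. Both sides of (3) equal $\frac12(1+\alpha)^2(1+\alpha+\alpha^2)$.

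*Remark 2.* Exact subproblem minimizers can fail to exist even in finite dimensions under Assumption 1. Consider

$$
F(x,z)=\Bigl(\sqrt{x_1^2+x_2^2}-x_2\Bigr)+\tfrac12(x_1+z)^2+\tfrac12z^2 .
$$

Since $F(x,z)\ge z^2/2$ and $F(0,0)=0$, Assumption 1 holds with $\mu=1$ along any sequence. For $z\ne0$, the infimum over $x$ equals $z^2/2$. It is approached with $x_1=-z$ and $x_2\to\infty$, but it is not attained. Theorem 1 as stated here still applies.

## 4 Learned scheme

Now let the objective $F_y$ depend on a random instance $y\sim p_y$, and let the iterates be produced by networks with weights $\Theta=(\Theta^1,\dots,\Theta^K)$. The starting point does not depend on the weights, and all quantities are taken to be measurable. As in Häusner et al. [2026], we suppose that Assumption 1 holds with the same $\mu$ for all instances and weights, and that $0\le\Delta^k_y(\Theta)\le M$ for a constant $M>0$.

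An i.i.d. sample $\mathcal D=(y_1,\dots,y_N)$ gives empirical errors $\hat\Delta^k:=\frac1N\sum_i\Delta^k_{y_i}$ and trained weights $\hat\Theta^1,\dots,\hat\Theta^K$. The prior $\mathbb P$ and the posterior $\mathbb Q$ are random walks started at a data-independent point $\Theta^0=\hat\Theta^0$. Their increments are independent Gaussians with covariance $\varsigma^2I$. The $k$-th increment has mean $0$ under $\mathbb P$ and mean $\hat\Theta^k-\hat\Theta^{k-1}$ under $\mathbb Q$. Summing the divergences of the increments gives

$$
\mathrm{KL}:=\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac1{2\varsigma^2}\sum_{k=1}^K\|\hat\Theta^k-\hat\Theta^{k-1}\|^2 .
$$

**Theorem 2 (Generalization bound).** *Before sampling, fix $K$, $\varsigma>0$, $\beta\in(0,1)$, and $\alpha,\rho$ as in (5). Consider the inequality*

$$
\mathbb E_{\mathbb Q}\mathbb E_y[\tilde F_y^K-F_y^*]
\le\rho^K\mathbb E_y[\Phi_0]
+\frac{1+\alpha}{\alpha}\left(\sum_{k=1}^K\rho^{K-k}\mathbb E_{\mathbb Q}[\hat\Delta^k]
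+\frac{3M}{4(1-\rho)}\sqrt{\frac{\mathrm{KL}+C}{N}}\right). \tag{7}
$$

*Each of the following statements holds with probability at least $1-\beta$ over $\mathcal D$.*

**i.** *Inequality (7) holds with $C=\log(3/\beta)$.*

**ii.** *With $C=\log(1/\beta)$, inequality (7) holds whenever $\lambda^\star:=\frac{2(1-\rho)}{M}\sqrt{2N(\mathrm{KL}+C)}$ equals $1$.*

Häusner et al. [2026, Theorem 2] fix an integer $J\ge0$ and obtain (7) with $C=\log((2J+1)/\beta)$ under the condition $2^{-J}\le\lambda^\star\le2^J$. Case i implies their statement for every $J\ge1$ and removes the condition on $\lambda^\star$. Case ii is their statement for $J=0$.

## 5 Discussion & Conclusion

**Limitations and future work.** Theorem 1 has the same constants as the original. Remark 1 shows that the one-step inequality is tight, but we make no such claim for the iterated bound (6). The gain in Theorem 2 concerns only the constant $C$ and the side condition, so it is numerically small when $\mathrm{KL}$ is large.

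**Conclusion.** The original proof of Lemma 1 begins at the exact minimizers and needs a separate perturbation estimate in each block to return to the computed iterates. Testing at an intermediate point removes the minimizers and both perturbation estimates. Table 1 compares the two arguments.

*Table 1: Ingredients of the two proofs of Lemma 1.*

| | Häusner et al. [2026] | Appendix B.1 |
|---|---|---|
| Exact subproblem minimizers | two | none |
| Subdifferential calculus | in an auxiliary lemma | none |
| Uses of blockwise strong convexity | two per block | one per block |
| Coupling term | residual of six squared norms | one inner product |
| Young-type estimates | three | one |

## References

J. W. Both. On the rate of convergence of alternating minimization for non-smooth non-strongly convex optimization in Banach spaces. arXiv:1911.00404, 2019.

A. Chambolle and T. Pock. A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. *SMAI Journal of Computational Mathematics*, 1:29–54, 2015.

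I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1:205–237, 1984.

M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, III. *Communications on Pure and Applied Mathematics*, 29:389–461, 1976.

V. Guigues, J. Liang, and R. D. C. Monteiro. Universal subgradient and proximal bundle methods for convex and strongly convex hybrid composite optimization. arXiv:2407.10073, 2024.

P. Häusner, J. Rudzusika, J. Sjölund, and O. Öktem. Learning inexact alternating minimization for convex problems with quadratic coupling. arXiv:2611.12544, 2026.

F. Hellström and G. Durisi. Generalization bounds via information density and conditional information density. arXiv:2005.08044, 2020.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

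F. Léger and P.-C. Aubin-Frankowski. Gradient descent with a general cost. arXiv:2305.04917, 2023.

D. A. McAllester. PAC-Bayesian model averaging. In *Conference on Computational Learning Theory*, 1999.

M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. arXiv:1109.2415, 2011.

M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

A. Zitouni, M. Hennequin, J. Agoun, R. Horache, N. Kabachi, and O. Rivasplata. PAC-Bayesian reinforcement learning trains generalizable policies. arXiv:2510.10544, 2025.

## A Preliminaries

**Inner products.** For vectors $a,b$ and $0<s<1$, expanding the squares gives

$$
\|sa+(1-s)b\|^2=s\|a\|^2+(1-s)\|b\|^2-s(1-s)\|a-b\|^2. \tag{8}
$$

Expanding $\|sa-b\|^2\ge0$ gives Young's inequality

$$
\langle a,b\rangle-\frac s2\|a\|^2\le\frac1{2s}\|b\|^2. \tag{9}
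$$

**Probability.** The following two classical results are needed only for Theorem 2.

- *Hoeffding's lemma* [Hoeffding, 1963]. If a random variable $U$ takes values in an interval of length $R$, then $\mathbb E\,e^{\lambda(U-\mathbb EU)}\le e^{\lambda^2R^2/8}$ for all $\lambda\in\mathbb R$.
- *Change of measure* [Donsker and Varadhan, 1976]. For probability measures $\mathbb P,\mathbb Q$ and a bounded measurable function $h$,

$$
\mathbb E_{\mathbb Q}h\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^h. \tag{10}
$$

## B Analysis of the inexact scheme

In this appendix $s:=1/(1+\alpha)\in(0,1)$, so that $1/(1-s)=(1+\alpha)/\alpha$.

### B.1 Proof of Lemma 1

Write $(u,v):=(\tilde x^{k+1},\tilde z^{k+1})$ and $w:=\tilde z^k$.

**Step 1: Add the subproblems.** Define

$$
G(x,z):=F(x,w)+F(u,z)-F(u,w)=F(x,z)+\langle A(x-u),B(w-z)\rangle. \tag{11}
$$

The second equality holds because the terms of $F$ that depend on a single block cancel in $G-F$, so only the bilinear term $\langle Ax,Bz\rangle$ contributes. The first expression and (2) give

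$$
G(u,v)=\tilde F^{k+1},\qquad \inf G=\tilde F^{k+1}-\Delta^{k+1}.
$$

**Step 2: Evaluate at a convex combination.** We may assume $F(x,z)<\infty$. Then

$$
\begin{aligned}
\tilde F^{k+1}-\Delta^{k+1}
&\le G\bigl(su+(1-s)x,\;sv+(1-s)z\bigr)\\
&\le s\tilde F^{k+1}+(1-s)\Bigl[G(x,z)-\frac s2\|A(x-u)\|^2-\frac s2\|B(z-v)\|^2\Bigr]\\
&\le s\tilde F^{k+1}+(1-s)\Bigl[F(x,z)+\frac1{2s}\|B(z-w)\|^2-\frac s2\|B(z-v)\|^2\Bigr].
\end{aligned}
$$

The second line uses the convexity of $f$ and $g$, together with (8) for the quadratic terms of $F(\cdot,w)$ and $F(u,\cdot)$. The third line applies (9) to the inner product in (11). Subtracting $s\tilde F^{k+1}$ and dividing by $1-s$ gives (3). ∎

### B.2 Proof of Theorem 1

For $(x,z)\in Z^*$, the left-hand side of (3) is at least $F^*+\Phi_{k+1}$. Take the infimum of the right-hand side over $Z^*$. Since Assumption 1 gives $\Phi_k\ge(\mu+s)d_k$, we obtain

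$$
\Phi_{k+1}\le\frac{d_k}{s}+\frac{\Delta^{k+1}}{1-s}
\le\frac{\Phi_k}{s(\mu+s)}+\frac{\Delta^{k+1}}{1-s}
=\rho\,\Phi_k+\frac{1+\alpha}{\alpha}\Delta^{k+1}.
$$

Iterating and using $\tilde F^K-F^*\le\Phi_K$ proves (6). Finally, $\rho<1$ holds exactly when $1+\alpha$ lies below the positive root $(\mu+\sqrt{\mu^2+4})/2$ of $t^2-\mu t-1$, which is the condition in (5). ∎

## C Analysis of the learned scheme

### C.1 Proof of Theorem 2

**Step 1: Reduction to a sub-Gaussian variable.** Set

$$
X(\Theta,\mathcal D):=\sum_{k=1}^K\rho^{K-k}\bigl(\mathbb E_y[\Delta_y^k]-\hat\Delta^k\bigr),\qquad
\sigma:=\frac{M}{2(1-\rho)\sqrt N}.
$$

Averaging (6) over $y$ and $\mathbb Q$ shows that (7) follows from

$$
\mathbb E_{\mathbb Q}X\le\tfrac32\,\sigma\sqrt{\mathrm{KL}+C}. \tag{12}
$$

For fixed $\Theta$, the variable $X$ is the mean of $N$ independent centered variables, each confined to an interval of length $M/(1-\rho)$. Hoeffding's lemma therefore gives

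$$
\mathbb E_{\mathcal D}\,e^{\lambda X}\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R. \tag{13}
$$

**Step 2: Change of measure.** Let $h(\Theta,\mathcal D)$ be bounded and measurable with $\mathbb E_{\mathcal D}e^h\le c$ for every $\Theta$. The prior does not depend on $\mathcal D$, so Tonelli's theorem and Markov's inequality give $\mathbb E_{\mathbb P}e^h\le c/\beta$ with probability at least $1-\beta$. On this event, (10) yields

$$
\mathbb E_{\mathbb Q}h\le\mathrm{KL}+\log(c/\beta). \tag{14}
$$

**Case i.** Take $h=4X^2/(9\sigma^2)$, and let $\gamma$ be an independent standard Gaussian. The identity $e^{a^2/2}=\mathbb E_\gamma e^{a\gamma}$ and (13) give

$$
\mathbb E_{\mathcal D}e^h
=\mathbb E_\gamma\mathbb E_{\mathcal D}\exp\Bigl(\frac{\sqrt8\,\gamma}{3\sigma}X\Bigr)
\le\mathbb E_\gamma e^{4\gamma^2/9}
=\bigl(1-\tfrac89\bigr)^{-1/2}=3 .
$$

Now (14) with $c=3$ and the inequality $(\mathbb E_{\mathbb Q}X)^2\le\mathbb E_{\mathbb Q}X^2$ imply (12) with $C=\log(3/\beta)$.

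**Case ii.** Take $h=X$. By (13), we may use $c=e^{\sigma^2/2}$ in (14), so $\mathbb E_{\mathbb Q}X\le\mathrm{KL}+C+\sigma^2/2$ with $C=\log(1/\beta)$. The condition $\lambda^\star=1$ means $\mathrm{KL}+C=\sigma^2/2$. In that case the bound equals $\sqrt2\,\sigma\sqrt{\mathrm{KL}+C}$, and (12) follows because $\sqrt2<3/2$. ∎
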